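\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[bookmarks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\spnewtheorem{requirement}{Requirement}{\bfseries}{\itshape}

\begin{document}
\title{On Connected Coverage of Orthogonal Worlds: A Short Proof of the CADENCE Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the CADENCE Bound}
\institute{}
\maketitle

\begin{abstract}
CADENCE algorithms explore an orthogonal world by repeatedly sending an agent to a visible valid corner, that is, a $270^\circ$ corner other than the top-left corner of a hole. Meriaux et al.\ proved that, in an orthogonal world with $n$ corners and $h$ disjoint interior holes, every such algorithm stays connected and reaches full coverage with at most $\tfrac n2+h-2$ agents. We give a short, self-contained proof. Coverage and connectivity both follow from one extremal choice in the horizontal decomposition of the world, with no induction on the holes and no appeal to shortest paths or to earlier visibility theorems.
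\end{abstract}

\section{Introduction}

A mobile ad hoc network sent into an unmapped building must come to see all of it while its agents remain linked by lines of sight. When the map is known, choosing the positions of the agents is the art gallery problem for cooperative, or connected, guards~\cite{pinciu}. The version in which the map is revealed during the deployment is the \emph{Partially Observable Cooperative Guard Art Gallery Problem} (POCGAGP) of Meriaux et al.~\cite{sketch}.

For orthogonal worlds, they proposed the CADENCE algorithms. These are told which of the visible corners are \emph{valid} (Definition~\ref{def:valid}) and occupy them one at a time, in any order. The main theorem of Meriaux, Langevin, Wen, Ndiaye, Dudek and Lor\'{\i}a~\cite{source} says that this always gives connected coverage with at most $\tfrac n2+h-2$ agents, for $n$ corners and $h$ holes. Later work on learned selection rules~\cite{learning} and on changing worlds~\cite{dynamic} relies on this guarantee.

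We know of two earlier arguments. Both rest on the classical theorem, obtained from the theory of shortest paths, that the reflex corners of a non-convex world cover it and have a connected visibility graph. The sketch in~\cite{sketch} attaches a thin wall to each invalid corner, asserts that the walls do not disconnect the world, and applies the classical theorem to what remains. The full proof in~\cite{source} obtains coverage from a nested case analysis on the border of a maximal rectangle. It then obtains connectivity by induction on $h$, with the classical theorem as base case.

Our contribution is a direct proof of a single statement that replaces all of these steps: in an orthogonal world, a finite non-empty set that does not see everything sees a valid corner outside itself (Theorem~\ref{thm:progress}). We cut the world into rectangular rooms, take the lowest door between an occupied room and an empty one, and walk once around a hole to show that this door ends at a valid corner. The classical theorem is not used.

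The decomposition into rooms is a standard tool for orthogonal polygons (see e.g.~\cite{ghks,shermer}), and growing a deployment along a partition into fully visible cells appears in~\cite{ogb}. The valid corners and their count are due to~\cite{sketch,source}. The closest earlier idea is the thin wall of~\cite{sketch}: the doors that our argument avoids lie where horizontal walls would be placed.

\section{Mathematical Background}

We use the definitions and notation of~\cite{source}. Polygons are simple and closed as sets, and $\partial$ and $\mathrm{int}$ denote border and interior. A polygon is orthogonal if its edges are alternately horizontal and vertical.

\begin{definition}[Orthogonal world, Hole, Corner]\label{def:world}
An \textbf{orthogonal world} is a set $W=P_0\setminus\bigcup_{i=1}^h\mathrm{int}(P_i)$, where $P_0,\dots,P_h\subset\R^2$ are filled orthogonal polygons, $h\ge0$, and the \textbf{holes} $P_1,\dots,P_h$ are pairwise disjoint subsets of $\mathrm{int}(P_0)$. The \textbf{corners} and \textbf{edges} of $W$ are those of $P_0,\dots,P_h$.
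\end{definition}

\begin{remark}\label{rem:local}
Near a point of $\partial W$, the world looks like a half-plane, one quadrant (a $90^\circ$ corner) or three quadrants (a $270^\circ$ corner). Also, $W$ is connected: a path in $P_0$ between two points of $W$ can be rerouted along the border of each hole that it enters.
\end{remark}

\begin{definition}[Invalid corner, Valid corner]\label{def:valid}
The \textbf{invalid corner} of a hole is the leftmost of its highest points. It is a $270^\circ$ corner of $W$, and its horizontal edge leaves it to the right. All other $270^\circ$ corners of $W$ are \textbf{valid}, and they form the set $C_W$.
\end{definition}

\begin{definition}[Field of view, Visibility graph]
Two points \textbf{see} each other if the segment between them lies in $W$. For a finite set $S\subset W$, the \textbf{field of view} $F(S)$ consists of the points seen by some point of $S$. The \textbf{visibility graph} $G(S)$ joins two points of $S$ when they see each other.
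\end{definition}

\begin{remark}\label{rem:conn}
If a connected set lies in the union of two closed sets and meets both, then it meets their intersection. This is just the definition of connectedness.
\end{remark}

\section{The Partially Observable Cooperative Guard Art Gallery Problem (POCGAGP)}

Agents enter $W$ at a \emph{deployment point} $x_d\in W$, which belongs to the network but is not counted as an agent. The set $\mathcal A$ of their positions is initially empty, and agents may only be sent to points of the current field of view $\mathcal F=F(\mathcal A\cup\{x_d\})$. Given budgets $N_{\max}$ and $T_{\max}$, a solution must satisfy the following~\cite{source}.

\begin{requirement}[Constant connectivity]\label{req:first}
The graph $G(\mathcal A\cup\{x_d\})$ is connected at every step.
\end{requirement}

\begin{requirement}[Increasing coverage]
No step removes a point from $\mathcal F$.
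\end{requirement}

\begin{requirement}[Agent budget]
At every step, $|\mathcal A|\le N_{\max}$.
\end{requirement}

\begin{requirement}[Time budget]\label{req:last}
After at most $T_{\max}$ steps, $\mathcal F=W$.
\end{requirement}

\section{CADENCE and Its Bound}

\subsection{The CADENCE Algorithms}

A CADENCE algorithm is an instance of Algorithm~\ref{alg} with an arbitrary rule for the choice in line~4. As in~\cite{sketch,source}, it has access to the set $\mathcal F\cap C_W$ of visible valid corners, and each iteration counts as one step.

\begin{algorithm}
\caption{CADENCE~\cite{sketch,source}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} an orthogonal world $W$ and a point $x_d\in W$.
\State $\mathcal A\gets\emptyset$;\quad $\mathcal F\gets F(\{x_d\})$
\While{$\mathcal F\ne W$}
\State Choose $x\in(\mathcal F\cap C_W)\setminus\mathcal A$
\State $\mathcal A\gets\mathcal A\cup\{x\}$;\quad $\mathcal F\gets\mathcal F\cup F(\{x\})$
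\EndWhile
\State \textbf{Output:} $\mathcal A,\mathcal F$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Meriaux et al.~\cite{source}]\label{thm:main}
Let $W$ be an orthogonal world with $n$ corners and $h$ holes, and let $x_d\in W$. Every CADENCE algorithm halts with $\mathcal F=W$ after deploying at most $\tfrac n2+h-2$ agents, one per step. Throughout, $G(\mathcal A\cup\{x_d\})$ is connected and $\mathcal F$ never shrinks. Thus Requirements~\ref{req:first}--\ref{req:last} hold whenever $N_{\max},T_{\max}\ge\tfrac n2+h-2$.
\end{theorem}

\begin{proof}
While $\mathcal F\ne W$, Theorem~\ref{thm:progress} below, applied to $S=\mathcal A\cup\{x_d\}$, shows that line~4 has a corner to choose. Each step occupies a new valid corner, so the loop ends within $|C_W|$ steps, and $|C_W|=\tfrac n2+h-2$ by Proposition~\ref{prop:count}. Each new agent is seen by $x_d$ or by an earlier agent, and no agent is moved or removed. Hence the graph stays connected and $\mathcal F$ never shrinks.\qed
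\end{proof}

The count is the usual angle sum, as in~\cite{sketch,source}.

\begin{proposition}\label{prop:count}
An orthogonal world with $n$ corners and $h$ holes has exactly $\tfrac n2+h-2$ valid corners.
\end{proposition}

\begin{proof}
Let $P_i$ have $n_i$ corners. A tour of $\partial P_i$ makes one full turn, so $P_i$ has four more convex corners than reflex ones: $\tfrac{n_i}2+2$ against $\tfrac{n_i}2-2$. The valid corners are the reflex corners of $P_0$ and all but one of the convex corners of each hole. Their number is $(\tfrac{n_0}2-2)+\sum_{i=1}^h(\tfrac{n_i}2+1)=\tfrac n2+h-2$.\qed
\end{proof}

\subsection{Coverage and Connectivity}

Draw a horizontal line through every corner of $W$. In the open strip between two consecutive lines, $\partial W$ consists of vertical segments that cross the whole strip, each with $W$ on exactly one side. The closure of the part of $W$ in the strip is therefore a union of pairwise disjoint rectangles.

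\begin{definition}[Room, Door]\label{def:room}
Take these rectangles from all the strips, and glue two of them whenever the bottom side of one equals the top side of the other. The resulting closed rectangles, whose union is $W$, are the \textbf{rooms}. If two distinct rooms meet, their intersection is their \textbf{door} (see Figure~\ref{fig}).
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85]
\filldraw[thick,fill=black!4] (0,0)--(7,0)--(7,3.3)--(5,3.3)--(5,4)--(0,4)--cycle;
\filldraw[thick,fill=black!30] (2,2.5)--(3.5,2.5)--(3.5,1.6)--(5,1.6)--(5,0.8)--(2,0.8)--cycle;
\draw[dashed] (0,3.3)--(5,3.3) (3.5,2.5)--(7,2.5) (5,1.6)--(7,1.6) (0,0.8)--(2,0.8) (5,0.8)--(7,0.8);
\draw[dashed,ultra thick,orange] (0,2.5)--(2,2.5);
\draw[->,thick,blue,rounded corners=3pt] (2.3,2.68)--(3.68,2.68)--(3.68,1.78)--(5.18,1.78)--(5.18,0.62)--(1.82,0.62)--(1.82,2.25);
\foreach \x/\y in {5/3.3,3.5/2.5,5/1.6,5/0.8,2/0.8} {\fill[red] (\x,\y) circle (2.3pt);}
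\filldraw[thick,fill=white] (2,2.5) circle (2.3pt);
\node at (1.9,2.78) {$c$};
\node at (0.8,2.9) {$R$};
\node at (0.8,1.65) {$R'$};
\node at (2.75,1.55) {$P$};
\end{tikzpicture}
\caption{Rooms, doors (dashed) and valid corners (red). The door between $R$ and $R'$ ends at the invalid corner $c$. The walk around the hole (blue) also leads from $R$ to $R'$, through doors that are lower, or level with $c$ and to its right.}
\label{fig}
\end{figure}

The only geometric fact we need about doors is that each one prolongs a horizontal edge beyond a $270^\circ$ corner. Lemma~\ref{lem:door} states this precisely.

\begin{theorem}\label{thm:progress}
Let $W$ be an orthogonal world and let $S\subset W$ be finite and non-empty. If $F(S)\ne W$, then $F(S)\setminus S$ contains a valid corner.
\end{theorem}

\begin{proof}
Call a room \emph{lit} if it contains a point of $S$, and \emph{dark} otherwise. Let $L$ be the union of the lit rooms and $D$ that of the dark rooms. Rooms are convex, so $L\subseteq F(S)$, while $D\cap S=\emptyset$. It thus suffices to find a valid corner in $L\cap D$.

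The compact sets $L$ and $D$ cover $W$, and they are non-empty because $S\neq\emptyset$ and $F(S)\ne W$. Since $W$ is connected, they meet. Let $p$ be the rightmost of the lowest points of $L\cap D$. It lies on the door between a lit room $R$ and a dark room $R'$. Let $c\in L\cap D$ be the $270^\circ$ corner that Lemma~\ref{lem:door} gives for this door.

Suppose that $c$ is the invalid corner of a hole $P$. Its horizontal edge goes right, so the door goes left by Lemma~\ref{lem:door}(i), and the choice of $p$ forces $p=c$. The arc $\partial P\setminus\{c\}\subset W$ is connected, and it meets both $R$ and $R'$ by Lemma~\ref{lem:door}(ii). By Remark~\ref{rem:conn}, it contains a point of $L\cap D$. But every point of this arc is lower than $c$, or level with $c$ and to its right. This contradicts the choice of $p$, so $c$ is valid.\qed
\end{proof}

\begin{lemma}\label{lem:door}
In an orthogonal world $W$, the door between two rooms $R$ and $R'$ is a horizontal segment, and one of its endpoints is a $270^\circ$ corner $c$ such that:
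\begin{enumerate}
\item[(i)] the door and the horizontal edge at $c$ leave $c$ in opposite directions;
\item[(ii)] one of the two edges at $c$ has an initial segment in $R$, and the other has an initial segment in $R'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Distinct rooms that cross a common strip have disjoint projections on the horizontal axis, so they are disjoint. Hence $R$ and $R'$ meet along the bottom side of one and the top side of the other. No third room meets the door, as it would share a strip with $R$ or $R'$. So $W$ coincides with $R\cup R'$ near the door.

The two sides in contact overlap in more than a point, since $W$ never looks like two opposite quadrants (Remark~\ref{rem:local}). They are not equal, since they were not glued. So at some endpoint $c$ of the door, one side stops and the other continues. Near $c$, the first room is a quadrant and the second is a half-plane, which makes $c$ a $270^\circ$ corner. Its vertical edge starts along the first room, and its horizontal edge starts along the second, in the direction away from the door.\qed
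\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We did not need the two structural results of~\cite{source} (Theorems~1 and~2 there), but both follow at once.

\begin{theorem}[Meriaux et al.~\cite{source}]\label{thm:static}
If $W$ is an orthogonal world with $C_W\ne\emptyset$, then $F(C_W)=W$ and $G(C_W)$ is connected.
\end{theorem}

\begin{proof}
Let $S$ be the vertex set of a component of $G(C_W)$. Every valid corner seen from $S$ belongs to $S$, so $F(S)=W$ by Theorem~\ref{thm:progress}. In particular, $S$ sees every valid corner, and therefore $S=C_W$.\qed
\end{proof}

\section{Conclusion}

In an orthogonal world, the $\tfrac n2+h-2$ guarantee for CADENCE, the coverage by valid corners and the connectivity of their visibility graph all come from one fact. The lowest door between a lit room and a dark room, taking the rightmost in case of a tie, ends at a valid corner. Otherwise, a walk around a hole would cross another such door that is lower, or level and further right.

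\end{document}
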